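\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^\top}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}

\title{Contrastive Surrogates at Finite Spacing:\\ Optimal and Width-Independent Rates in Non-Smooth Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive Hebbian learning, lifted networks, predictive coding and Fenchel back-propagation arise from three surrogates for nested minimization. Zach showed that they reduce to back-propagation when a spacing parameter $\beta$ vanishes. We determine the rate of this convergence in non-smooth networks with arbitrary weights of bounded gain. If the biases carry Gaussian noise of standard deviation $\sigma\le1$, then the expected norm of the gradient error is $O(\beta\sqrt{\log N}/\sigma)$ for $N$ units, and this bound is attained. In feed-forward networks of fixed depth and output dimension the rate is $O(\beta/\sigma)$, whatever the hidden widths are. Hence the linear rate of the smooth theory persists even when inference moves many units across their kinks. The bounds hold at every stationary point of the inference problem. For the bottom-up surrogate the spacing must be multiplied by the size of the activations, and we show that this is necessary. The activation functions only need derivatives of bounded variation, and locally this condition is necessary as well.
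\end{abstract}

\section{Introduction}

Inference learning methods obtain their weight updates from activations that are found by optimization. Zach~\cite{zach} writes the loss of a deep network as
\begin{align}
\cL(\theta)=\ell(z_L^*)\qquad\text{s.t. } z_k^*=\arg\min\nolimits_{z_k}E_k(z_k,z_{k-1}^*;\theta),\quad k=1,\dots,L,
\label{eq:nested}
\end{align}
and removes the nesting levels bottom-up, top-down, or top-down with linearization. The three resulting surrogates depend on spacing parameters $\beta_k>0$. They include contrastive Hebbian learning~\cite{xie,estellers}, lifted networks~\cite{li,gu}, auxiliary coordinates and predictive coding~\cite{mac,pcn}, and Fenchel back-propagation. The main conclusion~\cite[Cor.~2]{zach} is that all three agree with back-propagation in the limit $\beta_k\to0^+$.

An implementation uses finite spacing, so one needs to know how small it has to be. For ReLU networks the obvious answer is to make it so small that no unit changes its state. This requirement deteriorates with the size of the network. If an error signal of unit norm is spread over $N$ units, then spacing $\beta$ typically moves about $\beta\sqrt N$ of them across a kink. Each crossing changes the error signal, which can cause further crossings.

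Our main contribution (Theorem~\ref{thm:main}) is that the expected error is nevertheless linear in the spacing, with at most a factor $\sqrt{\log N}$. For feed-forward networks with a fixed number of layers and outputs even this factor disappears. We prove matching lower bounds. The expectation is over a Gaussian perturbation of the biases only, in the spirit of smoothed analysis~\cite{spielman}. Some averaging is needed, because next to a kink the error is of order one for every $\beta$.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
Work & Nested problem & Surrogate & Gradient error\\ \hline
\cite{zach} & deep, with constraints & all three & limit only\\
\cite{wangma} & deep, Lipschitz Hessians & recursive linear perturbation & $O(\beta)$\\
\cite{ffo} & one level, known active set & active set frozen & $O(\beta)$\\
\cite{innocenti} & deep, linear & predictive coding & vanishes with the width\\
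Thm.~\ref{thm:main}(a) & deep, kinks, lateral coupling & all three & $\Theta(\eps\sqrt{\log N}/\sigma)$\\
Thm.~\ref{thm:main}(b) & feed-forward, kinks & all three & $\Theta(\eps/\sigma)$
\end{tabular}
\caption{Agreement of surrogate and true gradients. The last two rows give the worst case of the mean error for $\sigma\le1$, in terms of the effective spacing $\eps$ of Def.~\ref{def:err}. In the last row the depth and the number of outputs are fixed.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists the closest results. The bias caused by finite spacing is well understood for smooth energies, e.g.\ in equilibrium propagation~\cite{ep,laborieux}. Wang and Ma~\cite[Thm.~3.4]{wangma} prove a linear rate for deep chains with Lipschitz Hessians, using essentially the linearized top-down recursion. For one constrained level, Paulus et al.~\cite{lpgd} give an asymptotic guarantee, and Zhao et al.~\cite{ffo} obtain a linear rate once the active set is identified. Random perturbations are used in~\cite{clarke} to compare the \emph{averaged} gradients of a bilevel loss and its penalty surrogate. We bound the average of the error \emph{norm}, so errors cannot cancel. Innocenti et al.~\cite{innocenti} show that predictive coding approaches back-propagation in wide linear networks, and they observe this empirically in non-linear ones. Controlling ReLU gradients through the units that change sign is familiar from analyses near a random initialization~\cite{allenzhu}. Our weights are deterministic.

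\section{Finite Spacing in Bilevel Programs}
\label{sec:bilevel}

A single level already shows what can be hoped for. The contrastive surrogate of~\cite{zach} is
\[
\cL^\beta(\theta)=\min\nolimits_z\big\{\ell(z)+\tfrac1\beta E(z;\theta)\big\}-\min\nolimits_z\tfrac1\beta E(z;\theta).
\]
Let $\phi:\R\to\R$ be non-decreasing and 1-Lipschitz, and let $G$ be the convex conjugate of an antiderivative of $\phi$. Then $G$ is 1-strongly convex, and $u\in\partial G(z)$ iff $z=\phi(u)$. For $E(z;b)=G(z)-bz$ and $\ell(z)=z$ we have $\cL(b)=\phi(b)$, and the derivative of $\cL^\beta$ is $(\phi(b)-\phi(b-\beta))/\beta$. For the ReLU its error is at least $1/2$ on $(0,\beta/2)$. Thus convergence is not uniform, and we turn to the mean error.

\begin{proposition}
\label{prop:single}
Let $b$ be Gaussian with density $p$. Then
\[
\liminf_{\beta\to0^+}\frac1\beta\,\E\Big|\phi'(b)-\frac{\phi(b)-\phi(b-\beta)}{\beta}\Big|\ \ge\ \frac12\int p\,d|\phi''|,
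\]
where the right-hand side is $+\infty$ unless $\phi'$ has locally bounded variation.
\end{proposition}

All proofs are collected in the appendix. By Prop.~\ref{prop:single}, a linear rate requires $\phi'$ to have locally bounded variation, and only affine activations do better. For the ReLU and $b\sim\mathcal N(0,\sigma^2)$ the lower bound is $1/(2\sqrt{2\pi}\sigma)$.

The qualitative assumptions of~\cite[Prop.~2]{zach} do not yield any rate that is uniform in the number of constraints.

\begin{example}[Polygons]
\label{ex:polygon}
Let $E(z;b)=\frac12\norm{z-b}^2$, with $z$ constrained to a regular $m$-gon inscribed in the unit circle, and let $\ell(z)=e_1\tr z$. The surrogate gradient is $(P_m(b)-P_m(b-\beta e_1))/\beta$, where $P_m$ projects onto the polygon. As $m\to\infty$, $P_m$ converges locally uniformly to the projection onto the disc. Let $b$ lie in a small fixed neighborhood of $(0,2)$. For every small $\beta$ and all large $m$, the first entry of the surrogate gradient is then close to $1/2$. Almost everywhere in this neighborhood the Jacobian of $P_m$ is zero or the projector onto a nearly horizontal edge. The first entry of the true gradient is therefore $0$ or close to $1$.
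\end{example}

We therefore consider layers whose non-quadratic part separates over the units.

\section{Finite Spacing in Deeply Nested Minimization}
\label{sec:nested}

We stack the $L$ layers into $z\in\R^N$. Subscripts $k$ refer to layers, and $i,j$ to units. Unit $j$ has an activation $\phi_j$ and a function $G_j$ as above. The map $\phi$, absolute values and inequalities act entrywise. Let $a_k=W_{k-1}z_{k-1}+b_k$, where the input is absorbed in $a_1=b_1$. In stacked form $a=Wz+b$, and $\theta=(W,b)$. The layer energies are
\begin{align}
E_k=\sum\nolimits_{j\in\text{layer }k}G_j(z_j)-\tfrac12z_k\tr H_kz_k-z_k\tr a_k+\tfrac\kappa2\norm{a_k}^2 ,
\label{eq:energy}
\end{align}
with fixed symmetric matrices $H_k\prec I$. For $H_k=0$, the choices $\kappa=0$ and $\kappa=1$ give the Fenchel and the proximal energies of~\cite{zach}. The lateral couplings $H_k$ add strongly convex lasso layers and box-constrained quadratic programs. When all $H_k$ vanish we also allow the penalizer $E_k=\frac12\norm{z_k-\phi(a_k)}^2$.

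Let $H=\operatorname{diag}(H_k)$ and $M=W+H$. The forward pass is $z^*=\phi(u^*)$, where
\[
u^*=M\phi(u^*)+b,\qquad b=\bar b+\sigma\xi,\qquad\xi\sim\mathcal N(0,I_N).
\]
Here $\bar b$ and $\sigma>0$ are arbitrary. We assume the following for some $K\ge1$. Matrix norms are spectral unless marked otherwise.
\begin{itemize}
\item[(A1)] Each $\phi_j$ is non-decreasing and 1-Lipschitz, and $\mu_j:=|\phi_j''|$ is a measure of total mass at most $K$. The output units are linear, $\phi_j(u)=u$.
\item[(A2)] $\norm W,\norm H\le K$, and $\norm{(I-MS)^{-1}}\le K$ for all diagonal $S$ with entries in $[0,1]$.
\item[(A3)] The gradient $\ell'$ is $K$-Lipschitz, and $\E\norm{\ell'(z_L^*)}^8\le K^8$.
\end{itemize}

\begin{remark}
(A1) covers the ReLU, leaky ReLU, hard tanh, soft thresholding, ELU, tanh and sigmoid. (A2) bounds the gain of the network. If $H=0$ and all $\norm{W_k}\le1$, then it holds with $K=L$. In general it holds with a constant determined by $L$, $\norm W$, $\norm H$ and $1-\lambda_{\max}(H)$. Indeed, $I-MS$ is block triangular, and $(I-HS)^{-1}=I+HS^{1/2}(I-S^{1/2}HS^{1/2})^{-1}S^{1/2}$. The widths do not enter.
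\end{remark}

Let $D=\operatorname{diag}(\phi_j'(u_j^*))$, using right derivatives, and let $c^*=\ell'(z_L^*)$, padded with zeros to a vector in $\R^N$. Back-propagation computes
\begin{align}
\delta^*=Dg^*,\qquad g^*=c^*+M\tr\delta^*,\qquad\nabla_b\cL=\delta^*,\qquad\nabla_{W_k}\cL=\delta_{k+1}^*(z_k^*)\tr.
\label{eq:bp}
\end{align}
This is the true gradient whenever no unit sits at a kink, which is almost surely the case. Elsewhere we take Eq.~\ref{eq:bp} as the definition of $\nabla\cL$.

\subsection{Bottom-Up and Top-Down Surrogates}

With $\pi_k=\prod_{l=k}^L\beta_l$ and $\tilde E_k=E_k-\min_{z_k}E_k$, the global (bottom-up) and local (top-down) surrogates of~\cite{zach} are
\begin{align*}
\cL_{GC}&=\min_z\Big\{\ell(z_L)+\sum\nolimits_kE_k/\pi_k\Big\}-\min_z\sum\nolimits_kE_k/\pi_k,\\
\cL_{LC}&=\min_z\Big\{\ell(z_L)+\sum\nolimits_k\tilde E_k/\beta_k\Big\}.
\end{align*}
We write $\hat z$ for the solution of the problem that contains $\ell$. In $\cL_{GC}$, $\check z$ solves the second problem. In $\cL_{LC}$ we put $\check z_k=\arg\min E_k(\cdot,\hat z_{k-1})$.

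The \emph{update} $U=(U_W,U_b)$ is the partial derivative of the objective with respect to $\theta$ at these activations. As inference can be non-convex, we accept any stationary point in place of a minimizer. For the penalizer, the slope at a kink may be any number between the one-sided derivatives, and the same number is used in the update. All local minimizers are stationary in this sense.

The linearized top-down surrogate has $\check z=z^*$. For $k=L,\dots,1$ its target $\hat z_k$ minimizes $E_k(z_k,z_{k-1}^*)+\beta_kp_k\tr z_k$, where
\[
p_L=\ell'(z_L^*),\qquad p_k=\beta_{k+1}^{-1}\,\partial_{z_k}\tilde E_{k+1}(\hat z_{k+1},z_k^*).
\]
Its update is $\sum_k\beta_k^{-1}\partial_\theta\tilde E_k(\hat z_k,z_{k-1}^*)$. With Eq.~\ref{eq:energy} this is Fenchel back-propagation.

For the penalizer only $\cL_{LC}$ needs attention. Its linearized version is back-propagation, and $\cL_{GC}$ equals $\cL_{LC}$ with spacings $\pi_k$~\cite{zach}. This leaves four methods.

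\begin{definition}
\label{def:err}
The \emph{effective spacing} is $\eps=\max_k\beta_k$ for the three top-down methods. For the bottom-up method it is
\[
\eps=\max\big\{\beta_L,\ R\max\nolimits_{k<L}\beta_k\big\},\qquad R=1+\norm{\phi(0)}+\norm{\bar b}+\sigma\sqrt N .
\]
The \emph{error} of an update is
\[
\err=\norm{U_b-\nabla_b\cL}+\frac{\norm{U_W-\nabla_W\cL}_F}{1+\norm{z^*}}.
\]
\end{definition}

The denominator is the natural scale of the weight gradient in Eq.~\ref{eq:bp}. Up to a constant, $R$ bounds the typical norm of the activations. It appears because the bottom-up method feeds back the activations themselves, even in its free phase.

\subsection{A Common Form}

Let $B=\operatorname{diag}(\beta_kI)$ and $r(z)=z-\kappa(Wz+b)$, and abbreviate $\check r=r(\check z)$, $\hat r=r(\hat z)$, $r^*=r(z^*)$. Every method is a back-propagation pass with secant slopes through a network with shifted biases.

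\begin{proposition}
\label{prop:form}
Let $\eps\le1$. For each method and each choice of stationary points there are $\check u,\hat u,g,\delta\in\R^N$ and a diagonal matrix $S$ such that $\check z=\phi(\check u)$ and
\begin{gather}
\delta=Sg,\qquad g=c+M\tr\delta+A\delta,\qquad\check u=M\phi(\check u)+b+q,\label{eq:form}\\
|\hat u-\check u|\le\eps|g|,\qquad|\hat z-\check z|\le\eps|g|.\nonumber
\end{gather}
Each $S_{jj}$ lies in the convex hull of the one-sided derivatives of $\phi_j$ on the closed interval between $\check u_j$ and $\hat u_j$. We have $c=c^*$ for Fenchel back-propagation and $c=\ell'(\hat z_L)$ otherwise. The remaining quantities are as follows.
\begin{center}\small\upshape
\begin{tabular}{lllll}
Method & $q$ & $A$ & $U_b$ & $U_{W_k}$\\ \hline
Bottom-up & $BW\tr\check r$ & $(I-\kappa W\tr)WB$ & $(I-\kappa WB)\delta$ & $(U_b)_{k+1}\hat z_k\tr+\beta_k\check r_{k+1}\delta_k\tr$\\
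Top-down, Eq.~\ref{eq:energy} & $-WB\delta$ & $0$ & $\delta$ & $\delta_{k+1}\hat z_k\tr$\\
Top-down, penalizer & $-WBg$ & $0$ & $\delta$ & $\delta_{k+1}\hat z_k\tr$\\
Fenchel BP & $0$ & $0$ & $\delta$ & $\delta_{k+1}(z_k^*)\tr$
\end{tabular}
\end{center}
\end{proposition}

\section{Optimal Rates}
\label{sec:rates}

\begin{theorem}
\label{thm:main}
Assume (A1)--(A3). There are $C,\eps_0>0$ that depend only on $K$, with $C$ and $1/\eps_0$ polynomial in $K$, such that the following holds for each of the four methods, all spacings with $\eps\le\eps_0$, and every measurable choice of stationary points.
\begin{itemize}
\item[(a)] $\displaystyle\E\,\err\le C\eps\Big(1+\frac{\sqrt{\log(2N)}}\sigma\Big)$.
\item[(b)] If $H=0$, then $\displaystyle\E\,\err\le C'\eps\Big(1+\frac1\sigma\Big)$, where $C'$ depends only on $K$, $L$ and the number of output units.
\end{itemize}
\end{theorem}

The theorem is the combination of Props.~\ref{prop:det}, \ref{prop:avg} and~\ref{prop:spread} below. From now on $C$ and $C'$ denote constants with the stated dependencies, whose values may change from line to line.

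\subsection{Crossings Do Not Cascade}

Let $q^*$ be obtained from $q$ by substituting $(\delta^*,g^*,r^*)$ for $(\delta,g,\check r)$. Put $\nu=1/R$ for the bottom-up method and $\nu=0$ otherwise, and define
\begin{align}
w=\eps^{-1}(I-MD)^{-1}q^*,\qquad h=|g^*|+|w|,\qquad\zeta=1+\norm{c^*}+\nu\norm{r^*}.
\label{eq:h}
\end{align}
Thus $\eps h_j$ bounds the displacement of unit $j$ that linearization predicts. It is determined by the forward pass and does not depend on the outcome of inference. We write $\mu_j[u\pm\rho]$ for $\mu_j([u-\rho,u+\rho])$.

\begin{proposition}
\label{prop:det}
We have $\norm h\le C\zeta$ and $\E\zeta^8\le C$. There is a constant $C_0$, polynomial in $K$, such that for $\eps\le\eps_0$, every $b$ and every stationary point,
\[
\err\le C\big(Z+\eps\zeta^2\big),\qquad Z:=\sum\nolimits_jh_j\,\mu_j\big[u_j^*\pm C_0\eps h_j\big].
\]
\end{proposition}

Only units whose distance to a kink is comparable to their predicted displacement appear in $Z$. The proof shows that all other crossings together contribute at most half of the quantity being bounded, up to a term of order $\eps\zeta$. If no unit sits exactly at a kink, then $Z\to0$ as $\eps\to0$. This recovers the pointwise limit for our layers, with no condition on the ratios of the $\beta_k$.

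\subsection{Averaging over the Biases}

The weight $h_j$ is correlated with $u_j^*$, because moving one bias can switch many other units. We avoid this by integrating over the pre-activations instead of the biases. When only $u_j^*$ moves, all other slopes stay fixed. The price is the factor
\[
s_j=|\xi_j|+|(M\tr\xi)_j|,
\]
which comes from differentiating the Gaussian density.

\begin{proposition}
\label{prop:avg}
For $\eps\le\eps_0$ we have $\displaystyle\E Z\le\frac{C\eps}\sigma\Big(1+\E\sum\nolimits_jh_j^2s_j\Big)$.
\end{proposition}

It remains to decide whether the error signal can concentrate on units with unusually large noise. A loss with many outputs can cause this, but a fixed number of noisy hidden layers cannot.

\begin{proposition}
\label{prop:spread}
We have $\E\sum_jh_j^2s_j\le C\sqrt{\log(2N)}$. If $H=0$, then $\E\sum_jh_j^2s_j\le C'$.
\end{proposition}

The factor $\sqrt{\log(2N)}$ is the size of a Gaussian maximum, as in Nazarov's bound on the Gaussian perimeter of polytopes (see~\cite{kos}). The second claim rests on a width-independent variance inequality for the pre-activations (Lemma~\ref{lem:var}), which also applies to discontinuous functions.

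\subsection{Lower Bounds}

Append a linear output unit with weight one to the ReLU unit of Section~\ref{sec:bilevel}. For the Fenchel energy this leaves the top-down updates of the hidden bias unchanged. Hence Prop.~\ref{prop:single} shows that Theorem~\ref{thm:main}(b) is optimal in $\eps$ and $\sigma\le1$. The logarithm in (a) and the factor $R$ are needed as well.

\begin{proposition}
\label{prop:lower}
There are absolute constants $K$ and $c_0>0$ such that the following holds for every $\sigma\in(0,1]$. All networks below have one hidden ReLU layer, Fenchel energies and $H=0$, and they satisfy (A1)--(A3).
\begin{itemize}
\item[(i)] For infinitely many $N$ there is a network with $N$ units on which both $\cL_{LC}$ and Fenchel back-propagation, with $\beta_1=\beta_2=\beta$, satisfy
\[
\liminf_{\beta\to0^+}\beta^{-1}\E\,\err\ge c_0\sqrt{\log N}/\sigma.
\]
\item[(ii)] For arbitrarily large $R$ there is a network with two units on which $\cL_{GC}$ satisfies $\E\,\err\ge c_0\min\{1,R\beta_1/\sigma\}$ for all $\beta_1,\beta_2\le1/2$.
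\end{itemize}
\end{proposition}

\section{Discussion}

For the top-down methods, the spacing that achieves a given mean accuracy does not have to shrink when hidden layers are widened. In the mean-field scaling it may even grow. There the output of a network of width $n$ is divided by $\sqrt n$, so gradients are of order $n^{-1/2}$ and the relevant error is $\sqrt n\,\err$.

\begin{corollary}
\label{cor:wide}
Assume (A1), (A2) and $H=0$. Let $\ell(z_L)=\chi(z_L/\sqrt n)$, where $\chi'$ is $K$-Lipschitz and bounded by $K$. Every top-down method with $\beta=\max_k\beta_k\le\eps_0\sqrt n$ satisfies
\[
\E\big[\sqrt n\,\err\big]\le C'\Big(1+\frac1\sigma\Big)\frac\beta{\sqrt n}.
\]
\end{corollary}

This is a non-linear counterpart, at fixed depth, of the result in~\cite{innocenti}. The rate is optimal by Prop.~\ref{prop:single}, since the output may depend on a single ReLU unit. The weights are arbitrary. If the noise is redrawn in every step, the bound therefore applies throughout a training run of any length, as long as (A2) holds.

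Our results compare updates at equal parameters, and we do not claim that two training trajectories stay close. The class of layers is narrower than the one in~\cite[Prop.~2]{zach} with regard to non-separable constraints, and Ex.~\ref{ex:polygon} shows that some such restriction is needed. Hidden soft-max layers are not covered. Finally, our constant $C'$ grows quickly with $K$ and $L$, and we do not know whether a polynomial one suffices.

\appendix

\section{Proofs}

\begin{proof}[Proof of Prop.~\ref{prop:single}]
The functions $f_\beta=\beta^{-1}\big(\phi'-(\phi-\phi(\cdot-\beta))/\beta\big)$ converge to $\phi''/2$ as distributions. For smooth, compactly supported $\psi$ with $|\psi|\le1$ we get
\[
\E|f_\beta(b)|\ge\int f_\beta\psi p\ \longrightarrow\ \tfrac12\langle\phi'',\psi p\rangle.
\]
Take the supremum over $\psi$. If it is finite, then $p\phi''$ is a finite measure by the Riesz representation theorem, and the supremum is half of its total variation. Since $p$ is smooth and positive, $\phi''$ is then a locally finite measure.
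\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:form}]
\emph{Top-down, Eq.~\ref{eq:energy}.} Let $a=W\hat z+b$ and $\delta=B^{-1}(\check z-\hat z)$. By the envelope theorem $\partial\tilde E_k/\partial a_k=\check z_k-\hat z_k$, which gives the update. Stationarity means $\check z=\phi(\check u)$ and $\hat z=\phi(\hat u)$ with
\[
\check u=H\check z+a,\qquad\hat u=H\hat z+a-B(c+W\tr\delta).
\]
As $B$ commutes with $H$, we have $g:=B^{-1}(\check u-\hat u)=c+M\tr\delta$. Moreover $\delta=Sg$, where $S$ holds the secant slopes between $\check u$ and $\hat u$. Here and below, a secant slope between equal points is the right derivative. Substituting $\hat z=\check z-B\delta$ into $a$ gives $q=-WB\delta$.

\emph{Fenchel BP.} The same computation applies with $a=Wz^*+b$ and $c=c^*$. Here $\check u=u^*$, so $q=0$.

\emph{Penalizer.} Let $\check u=\hat u=W\hat z+b$ and $g=B^{-1}(\check z-\hat z)$, and let $S$ hold the chosen slopes. Stationarity reads $g=c+W\tr Sg$, and $U_b=Sg=:\delta$. Substituting $\hat z=\check z-Bg$ gives $q=-WBg$.

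\emph{Bottom-up.} Let $\Pi=\operatorname{diag}(\pi_kI)$. Since $\partial E_k/\partial a_k=-r_k$ and $\pi_k=\beta_k\pi_{k+1}$, stationarity means $\check z=\phi(\check u)$ and $\hat z=\phi(\hat u)$ with
\[
\check u=M\check z+b+BW\tr\check r,\qquad\hat u=M\hat z+b+BW\tr\hat r-\Pi c.
\]
Put $\delta=\Pi^{-1}(\check z-\hat z)$ and $g=\Pi^{-1}(\check u-\hat u)$. Again $\delta=Sg$ with secant slopes. The identities $\Pi^{-1}W\Pi=WB$ and $\Pi^{-1}BW\tr\Pi=W\tr$ give
\[
U_b=\Pi^{-1}(\check r-\hat r)=(I-\kappa WB)\delta,\qquad g=c+H\delta+WB\delta+W\tr U_b,
\]
which determines $A$. Finally
\[
U_{W_k}=\big(\check r_{k+1}\check z_k\tr-\hat r_{k+1}\hat z_k\tr\big)/\pi_{k+1}=(U_b)_{k+1}\hat z_k\tr+\beta_k\check r_{k+1}\delta_k\tr.
\]
In all cases the two inequalities follow from $\pi_k\le\beta_k\le\eps$ and $|\delta|\le|g|$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:det}]
\emph{Step 1: a priori bounds.} From $(I-SM)^{-1}=I+S(I-MS)^{-1}M$ we get
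\begin{align}
\norm{(I-M\tr S)^{-1}}\le1+2K^2
\label{eq:resolvent}
\end{align}
for all diagonal $S$ with entries in $[0,1]$. For the bottom-up method $BW\tr$ does not involve $\beta_L$, so $\norm{BW\tr}\le K\eps\nu$. These facts give $\norm h\le C\zeta$.

With the secant slopes $S_0$ between $0$ and $u^*$ we have $(I-MS_0)u^*=b+M\phi(0)$. Hence
\[
\norm{r^*}\le C(\norm b+\norm{\phi(0)})\le CR(1+\norm\xi/\sqrt N).
\]
Together with (A3) this yields $\E\zeta^8\le C$.

Let $\Delta=\check u-u^*$, and let $S'$ hold the secant slopes between $u^*$ and $\check u$. Then $(I-MS')\Delta=q$. We also have $\norm A\le C\eps$ and $\norm{\check r-r^*}\le C\norm\Delta$. Prop.~\ref{prop:form} therefore gives
\[
\norm g\le C\norm c+C\eps\norm g,\qquad\norm\Delta\le C\eps(\norm g+\zeta+\norm\Delta),\qquad\norm{c-c^*}\le K(\norm\Delta+\eps\norm g).
\]
For $\eps\le\eps_0$ it follows that
\begin{align}
\norm g\le C\zeta,\qquad\norm\Delta+\norm{\hat z-z^*}+\norm{c-c^*}\le C\eps\zeta.
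\label{eq:apriori}
\end{align}

\emph{Step 2: the effect of changed slopes.} Define
\[
\rho=|\Delta|+\eps|g|,\qquad\omega_j=\mu_j[u_j^*\pm\rho_j],\qquad X=\Big(\sum\nolimits_j\omega_j^2h_j^2\Big)^{1/2}.
\]
Both $\check u_j$ and $\hat u_j$ are within $\rho_j$ of $u_j^*$. Thus $|S_{jj}-D_{jj}|\le\omega_j$ and $|S'_{jj}-D_{jj}|\le\omega_j$. Subtracting Eq.~\ref{eq:bp} from Eq.~\ref{eq:form} gives
\begin{align*}
(I-M\tr S)(g-g^*)&=c-c^*+A\delta+M\tr(S-D)g^*,\\
\delta-\delta^*&=S(g-g^*)+(S-D)g^*.
\end{align*}
Consequently
\begin{align}
\norm{g-g^*}+\norm{\delta-\delta^*}\le C(X+\eps\zeta).
\label{eq:signal}
\end{align}
For every method we have $\norm{q-q^*}\le C\eps(\norm{g-g^*}+\norm{\delta-\delta^*}+\norm\Delta)$. Moreover
\[
(I-MS')(\Delta-\eps w)=q-q^*+\eps M(S'-D)w.
\]
Hence $\rho':=|\Delta-\eps w|+\eps|g-g^*|$ satisfies
\[
\rho\le\eps h+\rho',\qquad\norm{\rho'}\le C_1\eps(X+\eps\zeta),
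\]
with a constant $C_1$ that is polynomial in $K$.

\emph{Step 3: absorption.} Let $\lambda=2KC_1$ and $C_0=1+\lambda$. If $\rho_j'\le\lambda\eps h_j$, then $\rho_j\le C_0\eps h_j$. Otherwise $h_j<\rho_j'/(\lambda\eps)$, and we use $\omega_j\le K$. In both cases
\[
\omega_jh_j\le h_j\,\mu_j[u_j^*\pm C_0\eps h_j]+\frac{K\rho_j'}{\lambda\eps}.
\]
Take Euclidean norms, and bound the norm of the first term by the sum of its entries. This gives $X\le Z+\frac12(X+\eps\zeta)$, i.e.\ $X\le2Z+\eps\zeta$.

Since $\norm{U_b-\delta}\le C\eps\zeta$, Eq.~\ref{eq:signal} now yields $\norm{U_b-\delta^*}\le C(Z+\eps\zeta)$. The formulas for $U_{W_k}$ and Eq.~\ref{eq:apriori} give
\[
\norm{U_W-\nabla_W\cL}_F\le\norm{U_b-\delta^*}\,\norm{z^*}+C\eps\zeta^2.
\]
Here the extra bottom-up term is bounded by $\eps\nu\norm{\check r}\norm\delta\le C\eps\zeta^2$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:avg}]
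We write $u$ for $u^*$. The map $u\mapsto b=u-M\phi(u)$ is bi-Lipschitz by (A2). It is onto, because each $E_k$ has a minimizer. Thus $u$ has density $p(u)J(u)$, where $p(u)$ is the Gaussian density of $b$ evaluated at $u-M\phi(u)$, and $J=|\det(I-MD)|$. We regard $\xi$, $h$ and
\[
r^*=\phi(u)-\kappa(u-H\phi(u))
\]
as functions of $u$. Almost everywhere on each line in direction $e_j$,
\begin{align}
|\partial_j\log p|=|\xi_j-D_{jj}(M\tr\xi)_j|/\sigma\le s_j/\sigma.
\label{eq:score}
\end{align}

Output units have $\mu_j=0$, so fix a hidden unit $j$. Let $\tilde u$ differ from $u$ only in entry $j$, and mark quantities at $\tilde u$ by a tilde. Then $c^*$ is unchanged, and $\tilde D-D=te_je_j\tr$ with $|t|\le1$. By the matrix determinant lemma,
\[
\tilde J/J=\big|1-t\,e_j\tr(I-MD)^{-1}Me_j\big|\le C,
\]
and by symmetry $J/\tilde J\le C$. Furthermore
\begin{align*}
(I-M\tr\tilde D)(\tilde g^*-g^*)&=M\tr(\tilde D-D)g^*,\\
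(I-M\tilde D)(\tilde w-w)&=(\tilde q^*-q^*)/\eps+M(\tilde D-D)w.
\end{align*}
The first identity and Eq.~\ref{eq:resolvent} give $\norm{\tilde g^*-g^*}+\norm{\tilde\delta^*-\delta^*}\le C|g_j^*|$. Hence $\norm{\tilde q^*-q^*}\le C\eps(|g_j^*|+\nu|\tilde u_j-u_j|)$. With the second identity we obtain
\begin{align}
\tilde h_j\le C_2\big(h_j+\nu|\tilde u_j-u_j|\big),
\label{eq:harnack}
\end{align}
where $C_2$ is polynomial in $K$.

Now fix all entries except $x=u_j$, and let $Y(x)=\inf_y\{h_j(y)+\nu|x-y|\}$. This function is $\nu$-Lipschitz, and $Y\le h_j\le C_2Y$ by Eq.~\ref{eq:harnack}. Put $\Lambda=C_0C_2$, and decrease $\eps_0$ so that $\Lambda\eps\nu\le1/2$. For $\tau\in\R$ let
\[
I_\tau=\{x:|x-\tau|\le\Lambda\eps Y(x)\}.
\]
On $I_\tau$ we have $|Y(x)-Y(\tau)|\le Y(x)/2$, and so $\frac23Y(\tau)\le Y(x)\le2Y(\tau)$. In particular $I_\tau$ has measure at most $4\Lambda\eps Y(\tau)$. It follows that
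\[
\int_{I_\tau}Yp\,dx\le6\Lambda\eps\sup_x(Y^2p)\le6\Lambda\eps\int\Big(\frac{Y^2s_j}\sigma+2\nu Y\Big)p\,dx.
\]
The last step uses Eq.~\ref{eq:score} and $\sup f\le\int|f'|$, which applies because $f=Y^2p$ is locally Lipschitz and vanishes at infinity.

Integrate this inequality against $\mu_j(d\tau)$. Along the line, $J$ varies by at most a factor $C$, and $Y\le h_j\le C_2Y$. Hence
\[
\int h_j\,\mu_j[x\pm C_0\eps h_j]\,pJ\,dx\le C\eps\int\Big(\frac{h_j^2s_j}\sigma+\nu h_j\Big)pJ\,dx.
\]
Finally integrate over the other entries and sum over $j$. The claim follows from $\nu\sum_jh_j\le\nu\sqrt N\norm h\le C\zeta/\sigma$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:spread}]
The variables $\xi_j$ and $(M\tr\xi)_j$ are centered Gaussians of variance at most $4K^2$. Hence $\E\max_js_j^2\le C\log(2N)$. The first claim follows from $\sum_jh_j^2s_j\le C\zeta^2\max_js_j$ and the Cauchy--Schwarz inequality.

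Let $H=0$. Then $(I-WD)^{-1}$ and $(I-W\tr D)^{-1}$ are Neumann series with $L$ terms. Consider the variables
\[
x(u)=\big(\phi_i'(u_i),\ \phi_i(u_i)/\sigma,\ u_i/\sigma\big)_{i=1}^N\in\R^{3N}.
\]
We can write $g^*=\sum_oc_o^*P^{(o)}(x(u))$, where $o$ ranges over the output units and the $P^{(o)}$ are vector-valued polynomials. For the top-down methods $w$ has the same form. For the bottom-up method $w$ is itself a polynomial in $x(u)$, since $r^*=\phi(u)-\kappa u$.

All these polynomials have degree at most $2L$. On the complex polydisc of radius one around $x(u)$ their norms are at most $C'\zeta$. Indeed, there we have $\norm D\le2$, and $r^*$ moves by at most $2\sigma\sqrt N\le2R$. Let $P$ be one of the polynomials. H\"older's inequality and Lemma~\ref{lem:poly} in Appendix~\ref{app:var} give
\[
\sum\nolimits_j\E\big[\zeta^2P_j^2s_j\big]\le\sum\nolimits_j(\E\zeta^8)^{1/4}(\E P_j^4)^{1/2}(\E s_j^4)^{1/4}\le C'.
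\]
Since $|c_o^*|\le\zeta$, we have $h_j^2\le C'\zeta^2\sum_PP_j^2$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Prop.~\ref{prop:det}, $\E\,\err\le C(\E Z+\eps)$. Insert Prop.~\ref{prop:avg}, followed by the first bound of Prop.~\ref{prop:spread} for (a) and the second one for (b).
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
(i) Let $\gamma$ be the standard normal density and $\Psi_p(s)=\int_0^\infty x^p\gamma(x+s)\,dx$. Choose $m>0$ with $m^2\ge1+\log(1/\sigma)$, and put
\[
\alpha=\gamma(m)\Psi_2(2m),\qquad n=\lceil m/(\sigma^2\alpha)\rceil.
\]
The network has $n$ hidden units, $n$ outputs and $W_1=I$. The hidden biases have mean $\sigma m$, the output biases have mean $2\sigma m$, and $\ell(z)=\frac12\sum_j\min\{z_j,0\}^2$. It splits into $n$ independent copies of a two-unit network. As $\Psi_2(2m)\ge\gamma(2m+2)$, we have $\log N=O(m^2)$, and $N\to\infty$ with $m$.

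Among the assumptions only the moment bound in (A3) needs checking. For $s,t\ge0$ we have $\Psi_2(s+t)\le e^{-st}\Psi_2(s)$. Also $\gamma(x-m)\le\gamma(m)e^{mx}$. Thus every output $j$ satisfies
\[
\E(c_j^*)^2=\sigma^2\int\gamma(x-m)\Psi_2(2m+[x]_+)\,dx\le\sigma^2\alpha\int e^{-m|x|}dx=\frac{2\sigma^2\alpha}m\le\frac4n.
\]
For $p\ge2$, the ratio $\Psi_p(s)/\Psi_2(s)$ is a moment of the density proportional to $x^2e^{-sx-x^2/2}$ on $x>0$, and it is non-increasing in $s$. Hence $\E|c_j^*|^p=O(1/n)$ for $p=2,4,6,8$. By independence $\E\norm{c^*}^8=O(1)$.

Consider one copy, with biases $b_1,b_2$, on the event
\[
\Omega=\{b_2<0,\ -\beta|b_2|/4<b_1<0\}.
\]
Here $\delta_1^*=0$. For both methods $\check z_1=0$ and $\hat z_1=[b_1+\beta|c|]_+$. Fenchel back-propagation has $|c|=|b_2|$. For $\cL_{LC}$ we have
\[
-|c|\le\hat z_2=\hat z_1+b_2+\beta|c|\le-|b_2|+2\beta|c|,
\]
so $|c|\ge|b_2|/2$ when $\beta\le1/2$. In both cases $|\delta_1|=\hat z_1/\beta\ge|b_2|/4$.

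The density of $b_1$ at zero is $\gamma(m)/\sigma$, and $\E[b_2^2;b_2<0]=\sigma^2\Psi_2(2m)$. By dominated convergence,
\[
\E\big[1_\Omega|b_2|/4\big]=(1+o(1))\,\beta\sigma\alpha/16\qquad(\beta\to0^+).
\]
The events $\Omega$ of different copies are independent and have probability $O(\beta)$. Counting only the outcomes in which exactly one of them occurs gives
\[
\liminf_{\beta\to0^+}\beta^{-1}\E\,\err\ge n\sigma\alpha/16\ge m/(16\sigma).
\]

(ii) Take one hidden unit, one output, $W_1=1$, $\ell(z_2)=z_2$, $\bar b_1=0$ and $\bar b_2\ge3$. Then $\bar b_2\le R\le2\bar b_2$. Solving the two phases gives
\[
\check z_1=\frac{[b_1+\beta_1b_2]_+}{1-\beta_1},\qquad\hat z_1=\frac{[b_1+\beta_1(b_2-\beta_2)]_+}{1-\beta_1}.
\]
If $b_2\ge\bar b_2$ and $-\beta_1\bar b_2/2<b_1<0$, then the update of $b_1$ is $1/(1-\beta_1)\ge1$, whereas $\delta_1^*=0$. This event has probability at least $c_0\min\{1,R\beta_1/\sigma\}$.
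\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:wide}]
Replace $\ell$ by $\sqrt n\,\ell$ and each $\beta_k$ by $\beta_k/\sqrt n$. The inferred activations are unchanged, while updates and gradients are multiplied by $\sqrt n$. The new loss satisfies (A3), so Theorem~\ref{thm:main}(b) applies with $\eps=\beta/\sqrt n$.
\end{proof}

\section{A Variance Inequality for Noisy Networks}
\label{app:var}

In this appendix $H=0$, so the pre-activations form the Markov chain
\[
u_1=\bar b_1+\sigma\xi_1,\qquad u_{k+1}=W_k\phi(u_k)+\bar b_{k+1}+\sigma\xi_{k+1}.
\]
We start with a standard fact, the spectral gap of the random walk Metropolis chain for the normal density $\gamma$, and include a proof for completeness.

\begin{lemma}
\label{lem:metropolis}
There are standard normal variables $x,x'$ with $|x-x'|\le1$ and an absolute constant $C_3$ such that $\Var f(x)\le C_3\,\E(f(x')-f(x))^2$ for all $f\in L^2(\gamma)$.
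\end{lemma}

\begin{proof}
Draw $y$ uniformly from $[x-1,x+1]$. Put $x'=y$ with probability $\min\{1,\gamma(y)/\gamma(x)\}$, and $x'=x$ otherwise. The pair is exchangeable, and
\[
\cD:=\E(f(x')-f(x))^2=\tfrac12\iint_{|x-y|\le1}(f(x)-f(y))^2\min\{\gamma(x),\gamma(y)\}\,dx\,dy.
\]
Let $I_m=[m/2,(m+1)/2)$. Let $f_m$ be the Lebesgue mean of $f$ on $I_m$, and let $\cD_m$ be the part of $\cD$ with $x\in I_m$. We write $\lesssim$ for inequality up to an absolute constant. By Jensen's inequality $\int_{I_0}(f-f_0)^2\gamma\lesssim\cD_0$, and for $m\ge1$,
\[
\int_{I_m}(f-f_{m-1})^2\gamma\lesssim\cD_m,\qquad\gamma\big(\tfrac{m+1}2\big)(f_m-f_{m-1})^2\lesssim\cD_m.
\]
By Cauchy--Schwarz, $(f_{m-1}-f_0)^2\lesssim\sum_{l=1}^{m-1}(m-l)^2(f_l-f_{l-1})^2$. For $1\le l<m$ we also have $\int_{I_m}\gamma\le\gamma(\frac{l+1}2)e^{-(m-l-1)^2/8}$. Summing over $m$ gives $\int_0^\infty(f-f_0)^2\gamma\lesssim\cD$. By symmetry the same holds on the negative half-line with $f_{-1}$ in place of $f_0$. Finally $(f_0-f_{-1})^2\lesssim\cD$.
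\end{proof}

The next proof follows the martingale method of Lu and Yau~\cite{luyau}, with layers as blocks. It uses the Efron--Stein inequality~\cite[Thm.~3.1]{blm}: a function of independent variables has variance at most the sum of its expected conditional variances in the single variables.

\begin{lemma}
\label{lem:var}
Let $F$ and $o_1,\dots,o_N$ be measurable functions of polynomial growth such that $|F(u+te_i)-F(u)|\le o_i(u)$ for all $u$, $i$ and $|t|\le\sigma$. Then
\[
\Var F(u)\le C_4\sum\nolimits_i\E\,o_i(u)^2,
\]
where $C_4$ depends only on $K$ and $L$.
\end{lemma}

\begin{proof}
Let $F_k(u_{\le k})=\E[F\mid u_1,\dots,u_k]$ and $V_k=\E\Var(F_k\mid u_{<k})$, so that $\Var F=\sum_kV_k$. Given $u_{<k}$, the entries of $u_k$ are independent Gaussians of variance $\sigma^2$. For a unit $i$ in layer $k$, obtain $u^{(i)}_{\le k}$ from $u_{\le k}$ by applying the move of Lemma~\ref{lem:metropolis} to $\xi_i$. It has the same law as $u_{\le k}$ and differs from it only in entry $i$, by at most $\sigma$. The Efron--Stein inequality gives
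\[
V_k\le C_3\sum\nolimits_{i\in\text{layer }k}\E\big(F_k(u^{(i)}_{\le k})-F_k(u_{\le k})\big)^2.
\]
For $k=L$ each summand is at most $\E o_i^2$.

Let $k<L$, and let $y=W_k\phi(u_k)+\bar b_{k+1}$ be the conditional mean of the next layer. The move changes $y$ by $\sigma v_i$, where $v_i=t_iW_ke_i$ and $|t_i|\le1$. With an independent standard Gaussian vector $\eta$, define the intermediate value
\[
Q_i=\E_\eta F_{k+1}(u_{\le k},\,y+\sigma v_i+\sigma\eta).
\]
By the Markov property, $F_k(u^{(i)}_{\le k})$ and $Q_i$ average $F$ over the same law of the later layers. Their difference is therefore at most $\E[o_i\mid u_1,\dots,u_k]$, evaluated at $u^{(i)}_{\le k}$. Hence
\begin{align}
\E\big(F_k(u^{(i)}_{\le k})-Q_i\big)^2\le\E o_i^2.
\label{eq:direct}
\end{align}

By the Gaussian shift formula,
\[
Q_i-F_k(u_{\le k})=\E_\eta\big[F_{k+1}(u_{\le k},y+\sigma\eta)\,\psi_i(\eta)\big],\qquad\psi_i(\eta)=e^{v_i\tr\eta-\norm{v_i}^2/2}-1.
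\]
The $\psi_i$ have mean zero. Their Gram matrix is $\sum_{p\ge1}\Gamma^{\circ p}/p!$, where $\Gamma$ is the Gram matrix of the $v_i$ and $\circ$ denotes entrywise powers. We have $\norm\Gamma\le K^2$. Also $\norm{\Gamma^{\circ p}}\le\norm\Gamma^p$, because $\Gamma^{\circ p}$ is a principal submatrix of $\Gamma^{\otimes p}$. Thus the Gram matrix of the $\psi_i$ has norm at most $e^{K^2}$, and
\begin{align}
\sum\nolimits_i\big(Q_i-F_k(u_{\le k})\big)^2\le e^{K^2}\Var(F_{k+1}\mid u_{\le k}).
\label{eq:indirect}
\end{align}
Eqs.~\ref{eq:direct} and~\ref{eq:indirect} yield
\[
V_k\le2C_3\sum\nolimits_{i\in\text{layer }k}\E o_i^2+2C_3e^{K^2}V_{k+1}.
\]
Backward induction over $k$ finishes the proof.
\end{proof}

Iterating a variance inequality over the degree is a known route to higher moments of polynomials, see e.g.~\cite{gss}. We need a version that can be summed over the entries of a vector.

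\begin{lemma}
\label{lem:poly}
Let $x(u)$ be as in the proof of Prop.~\ref{prop:spread}, and let $P=(P_j)_j$ be a vector of real polynomials of degree at most $d$ on $\R^{3N}$. Let $\bar P(u)$ be the maximum of $\norm P$ on the complex polydisc of radius one around $x(u)$. Then
\[
\sum\nolimits_j\big(\E P_j(x(u))^4\big)^{1/2}\le C_5\,\E\bar P(u)^2,
\]
where $C_5$ depends only on $K$, $L$ and $d$.
\end{lemma}

\begin{proof}
Here $\lesssim$ hides constants that depend on $K$, $L$ and $d$. Let $p_{j,\alpha}(u)$ be the Taylor coefficients of $P_j$ at $x(u)$, indexed by multi-indices $\alpha$. Parseval's identity on the torus gives
\begin{align}
\sum\nolimits_{j,\alpha}p_{j,\alpha}(u)^2\le\bar P(u)^2.
\label{eq:parseval}
\end{align}
Fix $j$ and let $T_l=(\sum_{|\alpha|\ge l}p_{j,\alpha}^2)^{1/2}$. Then $|P_j|\le T_0$, $T_{l+1}\le T_l$ and $T_{d+1}=0$. All $T_l$ have polynomial growth in $u$.

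If $u_i$ moves by at most $\sigma$, then $x(u)$ changes by a vector $t$ with entries in $[-1,1]$ that is supported on the three variables of unit $i$. The coefficient $p_{j,\alpha}$ changes by
\[
\sum\nolimits_{\alpha'\ne0}\binom{\alpha+\alpha'}{\alpha'}t^{\alpha'}p_{j,\alpha+\alpha'},
\]
where $\alpha'$ is supported on the same three variables. Hence $T_l$ changes by at most a quantity $o_i(u)$ with
\[
o_i^2\lesssim\sum\big\{p_{j,\alpha}^2:\ |\alpha|\ge l+1,\ \alpha\text{ involves unit }i\big\}.
\]
Each $\alpha$ involves at most $d$ units, so $\sum_io_i^2\lesssim T_{l+1}^2$. In particular $o_i\lesssim T_l$, and $T_l^2$ changes by at most $o_i(2T_l+o_i)\lesssim o_iT_l$. Lemma~\ref{lem:var} for $F=T_l^2$ gives
\[
\E T_l^4-(\E T_l^2)^2\lesssim\E\big[T_l^2T_{l+1}^2\big]\le(\E T_l^4)^{1/2}(\E T_{l+1}^4)^{1/2}.
\]
Therefore $\E T_l^4\lesssim(\E T_0^2)^2+\E T_{l+1}^4$. Induction from $l=d$ down to $l=0$ yields $(\E P_j^4)^{1/2}\lesssim\E T_0^2$. Summing over $j$ and using Eq.~\ref{eq:parseval} proves the claim.
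\end{proof}

\end{document}
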